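# Estimation of BLP models with many products and high-dimensional random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin (2026) proves $\sqrt T$-asymptotic normality for the price parameters of the BLP demand model with $T$ markets and high-dimensional controls. That result fixes the number of products $J$ and the number of random coefficients. We remove both restrictions, using bounds on the share inversion that depend on neither number. Suppose the sample contains $N$ independent groups of products, so that $N=JT$ for independent products, and that $d_0$ of the $d$ nuisance parameters matter. Our estimator is $\sqrt N$-asymptotically normal when $d_0\log(d\vee N)=o(\sqrt N)$, and this condition cannot be weakened. Without sparsity, the random coefficients alone can cost a factor $\sqrt{\log d}$ in the minimax rate. When the price coefficient is common to all consumers and the instruments are recentered cost shocks, a growing number of products removes this cost.

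## 1 Introduction

The demand model of Berry, Levinsohn and Pakes (1995, henceforth BLP) requires two specification choices: which characteristics shift mean utility, and which carry random coefficients. When characteristics come from text or images, both choices involve hundreds of candidates. Such data also tend to have many products per market.

Jin (2026) addresses the first choice. Theorems 3.2 and 4.1 of that paper, combined in its Corollary 4.1, give a $\sqrt T$-normal estimator of the price parameters with $d_x\gg T$ controls. Mean utility, the instruments and the price must each be approximately $d_0$-sparse in the regressors, with $d_0\log(d_x\vee T)=o(\sqrt T)$. The numbers of products and of random coefficients are fixed, and high-dimensional random coefficients are left as an extension.

We let every characteristic carry its own random coefficient, and we leave $J$ unrestricted. Two difficulties arise. The taste variances are a high-dimensional parameter inside the share inversion, and their Jacobian is endogenous. The inversion also ties each product's residual to all other products in its market.

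Our first contribution resolves the analytic side of both difficulties. Theorem 2.1 bounds the derivatives of the inversion uniformly in $J$, in the shares and in the number of random coefficients. It also implies that one product affects the Jacobian of another by $O(1/J)$.

The second contribution is the main result, Theorem 3.2. With independent products, the estimator is $\sqrt{JT}$-normal when $d_0\log(d\vee JT)=o(\sqrt{JT})$, even with two markets and more random coefficients than observations. No price equation is used. In Jin's setting the theorem gives the conclusion of Corollary 4.1 from fewer sparsity assumptions. Theorem 4.1 shows that its rate and sparsity condition are optimal.

The third contribution concerns taste variances that are not sparse. With one product per market, they rule out $\sqrt T$-consistency even if the instrument is randomized (Theorem 4.1). With many independent products, a common price coefficient and recentered instruments, inference is as precise as if the variances were known (Theorem 4.2). In an explicit design, it is enough that $J/\sqrt{\log(d\vee JT)}\to\infty$.

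**Literature Review.** Gillen et al. (2014, 2019) introduced penalized selection into the BLP model. The closest work on high-dimensional heterogeneity is Sawada and Kawaguchi (2020). They allow a fixed number of taste shocks, each multiplying a high-dimensional index, and note that their argument fails for unrestricted random coefficients. Their bounds grow polynomially in $J$. Horowitz and Nesheim (2021) select random coefficients by penalized likelihood, and Jin and Xie (2026) study conditional moments with $J$ fixed.

Berry, Linton and Pakes (2004), Armstrong (2016), Moon, Shum and Weidner (2018), and Lu, Shi and Tao (2023) let $J$ grow with a fixed set of characteristics. Theorem 4.2 builds on an insight of this literature: in a large market, heterogeneity acts almost like a function of a product's own attributes. Its instruments are recentered as in Borusyak, Caceres Bravo and Hull (2025). Our examples use the expansion around logit of Salanié and Wolak (2022). Theorem 2.1 is motivated by the link between demand inversion and optimal transport (Bonnet et al., 2022) and by the implicit-function analysis of Carlier and Laborde (2020).

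The estimator adapts regularized GMM (Belloni et al., 2018; Belloni, Hansen and Newey, 2022), adversarial orthogonalization (Chernozhukov et al., 2021) and cross-fitting (Chernozhukov et al., 2018). For regression functionals, product-rate conditions have been weakened by Bradic et al. (2019), Liu, Wang and Wang (2023) and Gu et al. (2026). Those results do not cover a nuisance parameter inside the inversion. Our lower bounds use the mixture method as in Cai and Guo (2017).

**Organization of the Paper.** Section 2 presents the model and the inversion bounds. Section 3 gives the estimator and the main theorem. Section 4 treats optimality and dense random coefficients, and Section 5 lists open questions. Proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For a set $I$ of markets,
$$\bar{\mathbb E}f=\frac1J\sum_j\mathbb Ef_{jt},\quad \mathbb E_If=\frac1{J|I|}\sum_{t\in I}\sum_jf_{jt},\quad \|f\|^2=\bar{\mathbb E}|f|^2,\quad \|f\|_I^2=\mathbb E_I|f|^2 .$$
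Estimates are held fixed under $\bar{\mathbb E}$. Constants $c,C>0$ depend only on the fixed quantities in the conditions, and never on $J$, $T$ or $d$.

## 2 BLP Model with Many Products and Random Coefficients

### 2.1 Framework

Consumer $i$ obtains from product $j$ in market $t$ the utility
$$f_{u0}(x_{jt})+p_{jt}(\alpha_0+b_i)+\sum_{k=1}^{d_\gamma}x_{jt,k}\nu_{ik}+\xi_{jt}+\epsilon_{ijt}.$$
Here $x_{jt}\in\mathbb R^{d_x}$ and $0\le d_\gamma\le d_x$. The $\epsilon_{ijt}$ are logit errors, $b_i$ has density $f(\cdot,\sigma_0)$, and $\nu_{ik}\sim N(0,\gamma_{0k})$. These tastes are independent of each other and of the market. We also allow $b\equiv0$, in which case $\sigma$ is absent.

The outside good has a known mean utility $y_0\in[0,\log J]$, so its share need not vanish as $J$ grows. Jin's model has $d_\gamma=0$, $y_0=0$ and fixed $J$.

Write $f_{u0}(x_{jt})=x_{jt}'\beta_0+r_{jt}$. The target is $\theta=(\sigma,\alpha)$. The nuisance parameter is $\eta=(\beta,\gamma)\in\mathbb R^d$, with $d=d_x+d_\gamma$. The full parameter $\vartheta=(\theta,\eta)$ lies in
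$$\Theta=\Theta_\sigma\times\Theta_\alpha\times\{\|\beta\|_1\le M\}\times\{\gamma\ge0:\|\gamma\|_1\le M_\gamma\},$$
where $\Theta_\sigma$ and $\Theta_\alpha$ are fixed, compact and convex. For standardized characteristics, the bound on $\|\gamma\|_1$ says only that the taste shock has bounded average variance. It does not impose sparsity.

The instruments are $\tilde z_{jt}=(z_{jt}',a_{jt}')'$. The vector $z_{jt}$ has fixed dimension, and $a_{jt}\in\mathbb R^d$ has one entry for each nuisance parameter.

**Condition 2.1 (Sampling).** Markets are i.i.d. The products are partitioned into $m\le J$ groups of at most $MJ/m$ members each. Market $t$ is generated by independent random elements $\omega_{1t},\dots,\omega_{mt}$, as follows.

1. For $j$ in group $g$, $(x_{jt},\tilde z_{jt},\xi_{jt})$ is a function of $\omega_{gt}$, and $\mathbb E[\tilde z_{jt}\xi_{jt}]=0$.
2. Prices are functions of all the elements. Changing $\omega_{gt}$ moves each price outside group $g$ by at most $M/m$.

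**Condition 2.2 (Boundedness and smoothness).**

1. $\vartheta_0\in\Theta$, and all entries of $x_{jt},\tilde z_{jt},p_{jt},\xi_{jt},f_{u0}(x_{jt})$ are bounded by $M$.
2. Either $b\equiv0$, or $f$ is twice continuously differentiable in $\sigma$ and
$$\int e^{\tau|b|}\sup_\sigma\big(f+|\partial_\sigma f|+|\partial_\sigma^2f|\big)\,db<\infty .$$
This is required for $\tau=0$ if $J$ is bounded, and for every $\tau$ otherwise.

**Remark 1.** With $m=1$, dependence within a market is arbitrary. With $m=J$, products are independent apart from price responses of order $1/J$. The case $\tau=0$ is Jin's density condition. Normal families with variance bounded away from zero satisfy the condition for every $\tau$.

Set
$$N=mT,\qquad \ell_N=\log(d\vee N),\qquad \lambda=\sqrt{\ell_N/N}.$$
Limits are taken along any triangular array with $N\to\infty$ and $\lambda\to0$.

### 2.2 Share inversion

Shares depend on $\gamma$ only through the $J\times J$ covariance matrix $V_t(\gamma)$, whose entries are $V_{t,jk}(\gamma)=\sum_l\gamma_lx_{jt,l}x_{kt,l}$.

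Fix prices $p$, a covariance matrix $V$, a value $\sigma$ and positive shares $s=(s_0,\dots,s_J)$. A unique vector of mean utilities generates $s$ (Berry, 1994; BLP). Write it as
$$y_j=y_0+\log(s_j/s_0)+\chi_j-\chi_0,\qquad \sum_{k=0}^Js_k\chi_k=0 .$$
Entries of $p$ and $V$ with index $0$ are zero.

Let $\kappa$ be a positive probability vector on $\{0,\dots,J\}$. For a direction $h=(\dot\sigma,\dot V,\dot p,\dot s)$ with $\sum_k\dot s_k=0$, define
$$[h]_q=|\dot\sigma|+\|\dot p\|_\infty+\|\dot s/\kappa\|_\infty+\|\dot V\|_{L^q(\kappa\otimes\kappa)}+\|\operatorname{diag}\dot V\|_{L^q(\kappa)} .$$

**Theorem 2.1 (Dimension-free inversion).** Fix $B$. Let $V\succ0$, $\|V\|_\infty\le B$, $\|p\|_\infty\le B$ and $s\le B\kappa$.

(a) If Condition 2.2(2) holds for every $\tau$, then $\|\chi\|_\infty\le C$ and
$$\|\partial_{h_1}\cdots\partial_{h_n}\chi\|_{L^q(\kappa)}\le C\prod_{i=1}^n[h_i]_{q_i}\qquad\text{whenever }\ \frac1q=\sum_i\frac1{q_i}\le1 .$$
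This holds for $n\le2$, and for $n=3$ if no direction moves $\sigma$. The constant does not depend on $J$, $s$ or $\kappa$.

(b) If the condition holds only for $\tau=0$, the same is true when $\min_js_j\ge1/B$ and no direction moves $p$.

**Remark 2.** Placing a fixed part of the mass of $\kappa$ on $j$ gives a pointwise bound for $\chi_j$. The theorem makes $\chi$ and its first derivatives Lipschitz, so they extend to singular $V$ and, in case (a), to zero shares. By dominated convergence the extension solves the limiting equations. In these, a product with zero share does not affect the others.

Let $y_{jt}(\sigma,\gamma)$ be the inverse at the observed shares, and put
$$\rho_{jt}(\vartheta)=y_{jt}(\sigma,\gamma)-\alpha p_{jt}-x_{jt}'\beta,\qquad g(\vartheta)=\bar{\mathbb E}[\tilde z\rho(\vartheta)] .$$
Then $\rho(\vartheta_0)=\xi+r$. The gradient of $\rho$ is the row vector $R(\vartheta)=(R_\theta(\vartheta),R_\eta(\vartheta))$. We omit its argument at $\vartheta_0$.

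Errors are measured in the seminorm
$$\|u\|_*^2=|u_\theta|^2+\bar{\mathbb E}\Big[(x_{jt}'u_\beta)^2+V_{t,jj}(u_\gamma)^2+\frac1J\sum_kV_{t,jk}(u_\gamma)^2\Big].$$
Its sample version $\|u\|_{*I}$ uses $\mathbb E_I$. For $u\in\mathbb R^d$ we set $u_\theta=0$.

## 3 Neyman Orthogonal Estimation of $\theta_0$

### 3.1 Estimation

Split the markets into a fixed number $L$ of folds of nearly equal size, with $2\le L\le T$. For each fold, perform Steps A and B on its complement $I$. The tuning constants $C_1,C_2$ are sufficiently large.

**Step A.** Choose $\tilde\vartheta\in\Theta$ and a slack vector $e=(e_{jt})$ to minimize
$$\|e\|_I^2+2\lambda\|\eta\|_1\quad\text{subject to}\quad\|\mathbb E_I[\tilde z(\rho(\vartheta)-e)]\|_\infty\le C_1\lambda .$$
The slack absorbs the approximation error $r$.

**Step B.** For each coordinate $z^{(i)}$ of $z$, let row $i$ of $\hat\Pi$ minimize, over $\|\pi\|_1\le M$, the convex function
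$$\Phi(\pi)=\max_{\|u\|_1\le1}\Big\{\mathbb E_I[(z^{(i)}-a'\pi)R_\eta(\tilde\vartheta)u]-C_2\lambda\|u\|_1-\|u\|_{*I}^2\Big\}.$$

**Step C.** For each observation use the estimates that exclude its fold, and set $\hat H=z-\hat\Pi a$. The estimator $\check\theta$ is the unconstrained minimizer of $\hat\Psi(\theta)'\hat W\hat\Psi(\theta)$, where
$$\hat\Psi(\theta)=\frac1{JT}\sum_{j,t}\hat H_{jt}\big[\rho_{jt}(\tilde\vartheta)+R_{\theta,jt}(\tilde\vartheta)(\theta-\tilde\theta)\big].$$

Let $\hat G$ be the slope of the affine function $\hat\Psi$. Let $\hat\Omega=N^{-1}\sum_{g,t}\hat\psi_{gt}\hat\psi_{gt}'$, with $\hat\psi_{gt}=\frac mJ\sum_{j\in g}\hat H_{jt}\rho_{jt}(\tilde\vartheta)$.

### 3.2 Theory for the asymptotic normality of $\check\theta$

**Condition 3.1 (Identification).**

1. For each $\varepsilon>0$, $\liminf_N\inf\{\|g(\vartheta)\|_\infty:\vartheta\in\Theta,\ \|\vartheta-\vartheta_0\|_*\ge\varepsilon\}>0$.
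2. For all $u\in\mathbb R^d$,
$$\bar{\mathbb E}[a'u\,R_\eta u]\ge c\|u\|_*^2,\qquad \|a'u\|+\max_{j,k}\|V_{t,jk}(u_\gamma)\|_{L^4}\le C\|u\|_* .$$
3. For a matrix $\Pi_0$ with $\|\Pi_0\|_1\le M$, set $H=z-\Pi_0a$ and $\psi_{gt}=\frac mJ\sum_{j\in g}H_{jt}\xi_{jt}$. The matrices $G=\bar{\mathbb E}[HR_\theta]$ and $\Omega=m^{-1}\sum_g\mathbb E\psi_{gt}\psi_{gt}'$ satisfy $G'G\succeq cI$ and $\Omega\succeq cI$.
4. $\hat W-W=o_p(1)$, with $cI\preceq W\preceq CI$.

**Condition 3.2 (Approximate sparsity).** For some $d_0\in[1,1/\lambda]$:

1. A set $S$ satisfies $\|\eta_{0,S^c}\|_1\le Cd_0\lambda$. Moreover $\|u_S\|_1\le C\sqrt{d_0}\|u\|_*$ whenever $\|u\|_1\le8\|u_S\|_1$.
2. $\|r\|^2\le Cd_0/N$, $\ |\bar{\mathbb E}[Hr]|\le Cd_0\lambda^2$, and $|\bar{\mathbb E}[HR_\eta u]|\le C\sqrt{d_0}\,\lambda\|u\|_*$ for all $u$.

**Remark 3.** The last inequality says that $H$ is approximately Neyman orthogonal. As in Jin (2026), $\Pi_0$ is bounded in $\ell_1$, but here it need not be sparse. If $r=0$ and $\bar{\mathbb E}[HR_\eta]=0$, then Condition 3.2 holds for every $\eta_0$, with $S=\emptyset$ and $d_0=1/\lambda$. Proposition 4.1 derives both conditions from primitives in a model with many products.

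**Theorem 3.1 (Nuisance rates).** Under Conditions 2.1, 2.2, 3.1 and 3.2,
$$\|\tilde\vartheta-\vartheta_0\|_*^2+\lambda\|\tilde\eta-\eta_0\|_1=O_p(d_0\lambda^2).$$

**Theorem 3.2 (Asymptotic normality).** Under the same conditions,
$$\check\theta-\theta_0=O_p\big(N^{-1/2}+d_0\ell_N/N\big).$$
Let $P=(G'WG)^{-1}G'W\Omega WG(G'WG)^{-1}$, and let $\hat P$ be its plug-in estimate. If $d_0\ell_N=o(\sqrt N)$, then $\hat P-P=o_p(1)$ and
$$\hat P^{-1/2}\sqrt N(\check\theta-\theta_0)\xrightarrow{d}N(0,I).$$

**Remark 4.** The tuning does not involve $d_0$. Without sparsity the rate is $\sqrt{\ell_N/N}$. For independent products this is faster than $T^{-1/2}$ once $J/\ell_N\to\infty$.

**Corollary 3.1.** Suppose the hypotheses of Corollary 4.1 in Jin (2026) hold, with convex parameter sets. Then our conditions hold with $m=1$, $d_\gamma=0$ and $a=-x$, and $\check\theta$ has the same limit distribution as Jin's estimator. This remains true if the price equation and the sparsity of the instrument equation are deleted from those hypotheses.

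## 4 Random Coefficients without Sparsity

### 4.1 Lower bounds

**Theorem 4.1.** Let $d_x\ge N^{1+\epsilon}$ for some $\epsilon>0$, and let $1\le d_0\le1/\lambda$. Let $\mathcal P_N$ consist of the distributions with $b\equiv0$ and $r=0$ that satisfy our conditions with suitable fixed constants, in either of two settings:

(a) $m=J$ is arbitrary and $d_\gamma=0$;

(b) $J=1$, $d_\gamma=d_x$, $f_{u0}=0$, and $z$ is a fair sign independent of $x$.

Then
$$\liminf_N\ \inf_{\hat\alpha}\ \sup_{\mathbb P\in\mathcal P_N}\mathbb P\Big(|\hat\alpha-\alpha_0|\ge c\big(N^{-1/2}+d_0\ell_N/N\big)\Big)\ge\frac13 .$$
Unless $d_0\ell_N=o(\sqrt N)$, no estimator makes $\sqrt N(\hat\alpha-\alpha_0)/\varsigma(\mathbb P)$ asymptotically standard normal, uniformly over $\mathcal P_N$, for a bounded scale $\varsigma$.

**Remark 5.** Part (a) is a bounded-variable version of the regression bound of Cai and Guo (2017). In part (b), both of Jin's nuisance functions are known, and the loss comes from the random coefficients alone. At $d_0=1/\lambda$ the minimax rate is $\sqrt{\log d/T}$.

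### 4.2 Inference with many products

The obstruction in part (b) arises because a product's cost shock moves the shares, and the shares enter the Jacobian. This channel weakens as the market grows.

Let $X_t$ collect the characteristics in market $t$. Define $\check\alpha$ by imposing $e=0$ in Step A, omitting Step B, and using $\hat H=z$ in Step C.

**Theorem 4.2.** Suppose $b\equiv0$, $r=0$ and $\mathbb E[z_{jt}\mid X_t]=0$. Let Conditions 2.1, 2.2 and 3.1 hold with $\Pi_0=0$. Assume one of the following:

(a) $T\ell_N=o(m^3)$;

(b) $\bar{\mathbb E}[zR_\eta]=\Pi_1\bar{\mathbb E}[aR_\eta]$ for a matrix $\Pi_1$ with $(\|\Pi_1\|_1+1/m)\sqrt{\ell_N}\to0$.

Then $\hat P-P=o_p(1)$ and $\hat P^{-1/2}\sqrt N(\check\alpha-\alpha_0)\xrightarrow{d}N(0,1)$.

Neither $\beta_0$ nor $\gamma_0$ needs to be sparse. The variance $P$ is that of the infeasible IV estimator that knows both.

### 4.3 An example

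Let products be i.i.d., with $m=J$, $d_\gamma=d_x$, $r=0$ and
$$p=x'\beta_p+\epsilon^c+\epsilon^p,\qquad\|\beta_p\|_1\le C .$$
The coordinates of $x$, the cost shock $\epsilon^c$ and the pair $(\xi,\epsilon^p)$ are independent and bounded, with fixed laws. The coordinates of $x$ are identically distributed. They and $\epsilon^c$ are symmetric with nonconstant squares, and $\mathbb E\xi=0<\mathbb E\xi^2$.

Let $M_\gamma=\bar v$. Take either $b\equiv0$, or $b\sim N(0,\sigma)$ with $\Theta_\sigma=[\bar v/2,\bar v]$. Use the instruments
$$z=\big(\epsilon^c,\ (\epsilon^c)^2-\mathbb E(\epsilon^c)^2\big)',\qquad a=-(x',Kx_1^2,\dots,Kx_{d_x}^2)'.$$

**Proposition 4.1.** There are constants $K,\bar v,J_0>0$ such that the following holds for all $J\ge J_0$ and all $d_x$. Condition 3.1 is satisfied, for suitable constants, with $\bar{\mathbb E}[HR_\eta]=0$. Condition 3.2 is satisfied with $d_0=1\vee\min(\|\eta_0\|_0,1/\lambda)$. If $b\equiv0$, Theorem 4.2 applies whenever $J/\sqrt{\ell_N}\to\infty$.

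## 5 Conclusion

Orthogonal inference in the BLP model extends to any number of products and to more random coefficients than observations. The rate and the sparsity threshold are governed by the number of independent groups of products.

The results have limits. They concern the first step defined above, and not the generic learners allowed in Jin's Theorem 3.2. Step A is nonconvex, and we give no computational guarantee for it. Common random shocks to a market are covered only through $m=1$. We do not know whether Theorem 4.2 extends to a random price coefficient, or whether $\sqrt{\ell_N}$ is the exact order of the number of products it requires.

## A Appendix: Lemmas

Lemmas A.1 and A.2 assume Conditions 2.1, 2.2 and 3.1(2). With $V=V_t(u_\gamma)$, put
$$\mathcal N_{jt}(u)^2=|u_\sigma|^2+V_{jj}^2+\frac1J\sum_k(V_{jk}^2+V_{kk}^2)+\frac1{J^2}\sum_{k,l}V_{kl}^2 .$$
Then $\|\mathcal N(u)\|_I^2\le2\|u\|_{*I}^2$.

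**Lemma A.1.** The following hold for all $\vartheta,\vartheta'\in\Theta$ and all $u$.

1. The residual $\rho(\vartheta)$ and the entries of $R(\vartheta)$ are bounded, and
$$|R(\vartheta)u|\le C\big(|u_\alpha|+|x'u_\beta|+\mathcal N(u)\big),\qquad|(R(\vartheta)-R(\vartheta'))u|\le C\mathcal N(\vartheta-\vartheta')\mathcal N(u).$$
2. For $j$ outside group $g$, changing $\omega_{gt}$ changes $R_{jt}(\vartheta)u$ by at most $C\|u\|_1/m$. If the new value is an independent copy, the change has $L^2$ norm at most $C\|u\|_*/m$.
3. If $b\equiv0$ and $\mathbb E[z_{jt}\mid X_t]=0$, then
$$|\bar{\mathbb E}[zR_\eta(\vartheta)u]|\le\frac Cm\|u\|_*,\qquad|\bar{\mathbb E}[z(R_\eta(\vartheta)-R_\eta)u]|\le\frac Cm\|\vartheta-\vartheta_0\|_*\|u\|_* .$$

**Lemma A.2.** Let $I$ be a fold or its complement. With probability tending to one:

1. $\|\mathbb E_I\tilde z\xi\|_\infty+\|(\mathbb E_I-\bar{\mathbb E})\tilde z(\tilde z',R)\|_\infty\le C\lambda$.
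2. For all $u$, $\ |\|u\|_{*I}^2-\|u\|_*^2|\le C\lambda\|u_\eta\|_1^2$ and $\mathbb E_I\mathcal N(u)^4\le C(\|u\|_*^4+\lambda\|u_\eta\|_1^4)$.
3. $\sup_\Theta\|\mathbb E_I[\tilde z\rho(\vartheta)]-g(\vartheta)\|_\infty\le C\sqrt\lambda$.

**Lemma A.3.** Under the conditions of Theorem 3.1,
$$|\bar{\mathbb E}[\hat HR_\eta](\tilde\eta-\eta_0)|=O_p(d_0\lambda^2),\qquad\|\hat H-H\|^2=O_p(\lambda).$$

**Lemma A.4.** Let $d_x\ge N^{1+\epsilon}$, $k_0=\lfloor d_0\rfloor\le1/\lambda$ and $\delta=c_0\lambda$. Form $k_0$ disjoint blocks of $\lfloor d_x/k_0\rfloor$ indices, and let $S$ contain one independent uniform draw from each. Let $x$ have i.i.d. coordinates, let $W_k$ be a fair sign determined by $x_k$, and set $v_S=\delta\sum_{k\in S}W_k$.

Given $S$, observe $N$ i.i.d. pairs $(x,o)$, where $o$ lies in a fixed finite set. Suppose its conditional probabilities $q(o\mid v_S)$ are $C$-Lipschitz in $v_S$, and its marginal probabilities satisfy $\bar q(o)\ge c$. If $c_0$ is small enough, the mixture over $S$ is within $o(1)$ in total variation of the law under which $o\sim\bar q$ is independent of $x$.

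## B Appendix: Proofs of Lemmas

**Proof of Lemma A.1.** True mean utilities are bounded. If $J$ is bounded, the observed shares are bounded below and Theorem 2.1(b) applies. Otherwise $\|\chi\|_\infty\le C$ gives $s_k\le C/J$ for $k\ge1$.

*Part 1.* Let $\kappa$ be the equal mixture of the point masses at $0$ and $j$ and the uniform law on inside goods. Then $s\le C\kappa$, and the direction $h=(u_\sigma,V_t(u_\gamma),0,0)$ has $[h]_2\le C\mathcal N_{jt}(u)$. Apply Theorem 2.1 with $n=1$, and then with $n=2$ and $q_1=q_2=2$. Integrating $R$ from $\vartheta_0$ shows that $\rho$ is bounded.

If $m$ is below a large constant, parts 2 and 3 follow from part 1 and Condition 3.1(2). We therefore assume that $m$ is large, so that Theorem 2.1(a) applies.

*Effect on shares.* Mark the changed market with primes. Let $\mathcal E_k$ be a consumer's exponentiated utility for good $k$, net of the logit error, and let $\mathcal D=\sum_{k\ge0}\mathcal E_k$. In every $L^q$ norm over tastes, $q<\infty$, we have:

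- $\mathcal E_k=O(1)$ for inside goods, and $\mathcal E_0\le J$;
- $\mathcal E_k-\mathcal E_k'=O(1/m)$ for $k\notin g$, and hence $\mathcal D-\mathcal D'=O(J/m)$;
- $1/\mathcal D=O(1/J)$, by Jensen's inequality.

Hölder's inequality bounds $|s_k-s_k'|$ by $C/(mJ)$ for inside goods outside $g$, by $C/m$ for $k=0$, and by $C/J$ for $k\in g$. Add the uniform law on $g$ as a fourth component of $\kappa$. Then
$$|s_k-s_k'|\le C\kappa_k/m\quad\text{for all }k.\tag{1}$$

*Part 2.* Obtain $s^0$ from $s$ by setting the shares of group $g$ to zero and renormalizing. Then (1) also holds for the pairs $(s,s^0)$ and $(s^0,s')$.

Move linearly from $s$ to $s^0$. At $s^0$, replace the characteristics and prices of group $g$, which leaves $\chi_j-\chi_0$ unchanged. Then move linearly to $s'$ and to the new prices of the other products. Both moves have $[h]_\infty\le C/m$.

By Theorem 2.1 with $(q_1,q_2)=(1,\infty)$, the change in $R_{jt}(\vartheta)u$ is at most $C/m$ times the sum of $|u_\theta|$ and $\kappa$-averages of $|V_{t,kl}(u_\gamma)|$ in the two markets. These entries are at most $C\|u\|_1$, and have $L^2$ norm at most $C\|u\|_*$.

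*Part 3.* Redraw the element of $j$'s own group from its conditional law given $X_t$. The new Jacobian is independent of $z_{jt}$ given $X_t$, so it can be subtracted without changing either expectation. Since $b\equiv0$, $R_\eta(\vartheta)$ depends on the data only through $(s,X_t)$, and only $s$ has moved. Use (1) and Theorem 2.1, with exponents $(1,\infty)$ for the first bound and $(2,2,\infty)$ for the second. ∎

**Proof of Lemma A.2.** We use McDiarmid's inequality. If changing any one of at most $N$ independent inputs changes a statistic by at most $C/N$, then its deviation from its mean exceeds $t$ with probability at most $2e^{-cNt^2}$.

By Lemma A.1(2) and the bound on group sizes, this applies to every entry in part 1. It also applies to the coefficients of the quadratic and quartic forms in $u_\eta$ obtained by averaging $(x'u_\beta)^2$ and the second and fourth powers of $V_{jj}$ and $V_{jk}$. There are $O(d^4)$ such statistics. A union bound, Jensen's inequality for $\mathcal N^4$ and Condition 3.1(2) give parts 1 and 2.

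For part 3, the dependence on $(\alpha,\beta)$ is linear and is covered by part 1. For $\gamma$ we use Maurey's sampling argument. Let $\gamma'$ be the average of $n$ i.i.d. vertices of the simplex $\{\gamma\ge0:\|\gamma\|_1\le M_\gamma\}$, drawn with mean $\gamma$. Each entry of $V_t(\gamma'-\gamma)$ has variance at most $C/n$ over this draw. Hence one of at most $(d+1)^n$ fixed points satisfies
$$\|\gamma'-\gamma\|_*^2+\|\gamma'-\gamma\|_{*I}^2\le C/n .$$
Combine these points with a $1/n$-net of $\Theta_\sigma$. McDiarmid's inequality applies at each point, because $\rho(\vartheta)-\xi-r$ is an integral of $R$. By a union bound and Lemma A.1(1), the supremum is at most $C(\sqrt n\lambda+n^{-1/2})$. Take $n=\lceil1/\lambda\rceil$. ∎

**Proof of Lemma A.3.** We use Theorem 3.1, whose proof does not rely on this lemma. With $\Delta=\tilde\vartheta-\vartheta_0$, that theorem and Lemma A.2 give $\|\Delta\|_{*I}^2=O_p(d_0\lambda^2)$.

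Let $h_\pi=z^{(i)}-a'\pi$, which is bounded for $\|\pi\|_1\le M$. By Lemmas A.1 and A.2, uniformly over such $\pi$ and over $\|u\|_1\le1$,
$$\big|\mathbb E_I[h_\pi R_\eta(\tilde\vartheta)u]-\bar{\mathbb E}[h_\pi R_\eta u]\big|\le C\lambda\|u\|_1+\tfrac12\|u\|_{*I}^2+C\|\Delta\|_{*I}^2.\tag{2}$$
For row $\pi_0$ of $\Pi_0$, Condition 3.2(2) gives
$$|\bar{\mathbb E}[h_{\pi_0}R_\eta u]|\le\tfrac12\|u\|_*^2+Cd_0\lambda^2.\tag{3}$$
For large $C_2$ it follows that $\Phi(\hat\pi)\le\Phi(\pi_0)=O_p(d_0\lambda^2)$. Applying (2) at $\hat\pi$ yields, uniformly over $\|u\|_1\le1$,
$$\bar{\mathbb E}[h_{\hat\pi}R_\eta u]\le C\lambda\|u\|_1+\tfrac32\|u\|_*^2+O_p(d_0\lambda^2).$$

Let $t$ be a small constant. Taking $u=\pm t\Delta_\eta$ proves the first claim. Next take $u=t(\pi_0-\hat\pi)$. Since $h_{\hat\pi}=h_{\pi_0}+a'(\pi_0-\hat\pi)$, Condition 3.1(2) and (3) give
$$(ct-2t^2)\|\hat\pi-\pi_0\|_*^2\le O_p(\lambda).$$
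The second claim follows from $\|a'u\|\le C\|u\|_*$. ∎

**Proof of Lemma A.4.** Let $\mathcal L_S=q(o\mid v_S)/\bar q(o)$, and let $S'$ be an independent copy of $S$. Under the reference law,
$$\mathbb E[\mathcal L_S\mathcal L_{S'}]=1+\sum_o\frac{\operatorname{Cov}\big(q(o\mid v_S),q(o\mid v_{S'})\big)}{\bar q(o)}\le1+C\delta^2|S\cap S'| .$$
Indeed, each covariance equals the variance of $\mathbb E[q(o\mid v_S)\mid v_{S\cap S'}]$, which is a Lipschitz function of $v_{S\cap S'}$.

The overlap $|S\cap S'|$ is binomial. One plus the chi-squared divergence of the mixture is therefore at most
$$\mathbb E\exp\big(CN\delta^2|S\cap S'|\big)\le\exp\big(2k_0^2\,d^{Cc_0^2}/d_x\big).$$
Since $k_0^2\le N\le d_x^{1/(1+\epsilon)}$ and $d\le2d_x$, this tends to one for small $c_0$. ∎

## C Appendix: Proofs of Main Theorems

**Proof of Theorem 2.1.** Let $v_j=bp_j+\zeta_j$ with $\zeta\sim N(0,V)$, and let $v_0=0$. In this proof $E$ integrates over tastes. Put
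$$\varphi_j=\frac{e^{\chi_j+v_j}}{\sum_ks_ke^{\chi_k+v_k}},\qquad F_j=E\varphi_j+\sum_ks_k\chi_k .$$
Since $\sum_js_j\varphi_j=1$, the share equations and the normalization are together equivalent to $F_j=1$ for $j=0,\dots,J$.

*Step 1: Moments.* Let $w_j=s_je^{\chi_j}/\sum_ks_ke^{\chi_k}$. Then
$$\frac{s_j}{w_j}=E\Big[\Big(\sum_kw_ke^{v_k-v_j}\Big)^{-1}\Big].$$
In case (a), Jensen's inequality places this ratio between $1/\max_kEe^{v_k-v_j}$ and $\max_kEe^{v_j-v_k}$. Hence $\|\chi\|_\infty\le C$. Jensen's inequality also gives, for each positive integer $n$,
$$\varphi_j^{\pm n}\le C_n\sum_ks_ke^{\pm n(v_j-v_k)}.$$
Thus any fixed product of $\varphi$'s and powers of $|b|$ has a bounded integral against $f$, $|\partial_\sigma f|$ or $|\partial_\sigma^2f|$. Since $E[\varphi_j\varphi_k]\ge1/E[\varphi_j^{-1}\varphi_k^{-1}]$, we also have
$$c\le E[\varphi_j\varphi_k]\le C.\tag{4}$$

In case (b), $J\le B$ and the laws of $v$ are uniformly tight. Choose $B'$ so that $\|v\|_\infty\le B'$ with probability at least $1-1/(2B)$. Then $1/B\le s_j\le1/(2B)+e^{2B'}w_j$, so $\chi$ is bounded. Moreover $\varphi_j\le B$ always, and $\varphi_j\ge c$ on that event. The same conclusions follow, without the powers of $|b|$.

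These bounds also justify differentiation under the integral.

*Step 2: The inverse Jacobian.* At the solution,
$$\partial_\chi F=I-\mathcal K+\mathbf 1s',\qquad\mathcal K_{jk}=s_kE[\varphi_j\varphi_k].$$
The matrix $\mathcal K$ is stochastic, with stationary law $s$. By (4), $cs_k\le\mathcal K_{jk}\le Cs_k$.

The lower bound is Doeblin's condition, so $\sum_l|(\mathcal K^n)_{jl}-s_l|\le2(1-c)^n$. Multiplying once more by $\mathcal K$ gives $|(\mathcal K^{n+1})_{jk}-s_k|\le C(1-c)^ns_k$. Therefore
$$(\partial_\chi F)^{-1}=I+\sum_{n\ge1}(\mathcal K^n-\mathbf 1s'),$$
and entry $(j,k)$ of the sum is at most $Cs_k\le CB\kappa_k$ in absolute value. The inverse is thus bounded on every $L^q(\kappa)$, uniformly in $J$.

*Step 3: Derivatives of $F$.* Treat $\chi$ as a free argument. The rules of differentiation are as follows.

- Along $\dot\chi$, the derivative of $\varphi_j$ is $\varphi_j(\dot\chi_j-\sum_ks_k\varphi_k\dot\chi_k)$.
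- Along $\dot p$, it is the same expression with $b\dot p$ in place of $\dot\chi$.
- Along $\dot s$, it is $-\varphi_j\sum_k\dot s_k\varphi_k$.
- A derivative in $\sigma$ falls on the density.
- By the heat equation, a derivative along $\dot V$ acts under $E$ as $\frac12\sum_{k,l}\dot V_{kl}\partial_{\chi_k}\partial_{\chi_l}$.

Each mixed derivative of $F_j$ that we need is therefore a sum of a bounded number of terms of the form
$$\sum_{k_1,\dots,k_\ell}\kappa_{k_1}\cdots\kappa_{k_\ell}\,A_{jk_1\dots k_\ell}\prod_iD_i,\qquad\ell\le6 .$$
Each direction contributes one factor $D_i$. It is a coordinate of $\dot\sigma$, or an entry of $\dot\chi$, $\dot p$, $\dot s/\kappa$ or $\dot V$ with subscripts taken from $j,k_1,\dots,k_\ell$. The coefficient $A$ is built from ratios $s_k/\kappa_k$, entries of $\chi$ and the integrals of Step 1. Hence $|A|\le C$.

Apply Jensen's and Hölder's inequalities under $\kappa^{\otimes(\ell+1)}$. The $L^q(\kappa)$ norm of the term is at most $C$ times the product of the norms of the directions. Here $\dot\chi$ is measured in $L^{q_i}(\kappa)$ and the other directions in $[\cdot]_{q_i}$.

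*Step 4: Induction.* By the implicit function theorem we may differentiate $F=\mathbf 1$ along $h_1,\dots,h_n$. This expresses $(\partial_\chi F)\,\partial_{h_1}\cdots\partial_{h_n}\chi$ as a bounded number of derivatives of $F$. Their arguments are the $h_i$ and lower-order derivatives of $\chi$, with each $h_i$ used exactly once.

Measure a derivative of $\chi$ along $\{h_i:i\in\mathcal B\}$ with exponent $(\sum_{i\in\mathcal B}1/q_i)^{-1}$. Steps 2 and 3 then prove the bound by induction on $n$. ∎

**Proof of Theorem 3.1.** Work on the event of Lemma A.2. Let $\Delta=\tilde\vartheta-\vartheta_0$ and $D=\|\Delta_\eta\|_1\le C$.

*Step 1: Consistency.* The pair $(\vartheta_0,r)$ is feasible, so
$$\|e\|_I^2\le\|r\|_I^2+2\lambda(\|\eta_0\|_1-\|\tilde\eta\|_1).\tag{5}$$
Thus $\|e\|_I=o_p(1)$. The constraint and Lemma A.2(3) give $\|g(\tilde\vartheta)\|_\infty=o_p(1)$. By Condition 3.1(1), $\|\Delta\|_*=o_p(1)$.

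*Step 2: A local inequality.* By Lemma A.1,
$$\rho(\tilde\vartheta)=\xi+r+R\Delta+q,\qquad|q|\le C\mathcal N(\Delta)^2.\tag{6}$$
Lemma A.2(2) gives $\|q\|_I^2\le C(\|\Delta\|_*^4+\lambda D)$. Put $\nu=\|e-r-q\|_I$. The constraint and Lemma A.2(1) imply, for every vector $v$,
$$|\bar{\mathbb E}[v'\tilde z\,R\Delta]|\le C\lambda\|v\|_1+\big(\|v'\tilde z\|+C\sqrt\lambda\|v\|_1\big)\nu .$$
Taking $v'\tilde z$ to be the coordinates of $H$ gives
$$|\Delta_\theta|\le C(\lambda+\nu)+o(1)\|\Delta_\eta\|_* .$$
Taking $v'\tilde z=a'\Delta_\eta$ gives
$$\|\Delta_\eta\|_*^2\le C(|\Delta_\theta|^2+\lambda D+\nu^2).$$
Combine the two and absorb $\|\Delta\|_*^4$ using Step 1. With probability tending to one,
$$c\|\Delta\|_*^2\le\lambda^2+\lambda D+\|e\|_I^2+\|r\|_I^2 .$$

*Step 3: The rate.* Insert (5) and use
$$\|\eta_0\|_1-\|\tilde\eta\|_1\le2\|\Delta_S\|_1+2\|\eta_{0,S^c}\|_1-D .$$
We obtain
$$c\|\Delta\|_*^2+\lambda D\le Cd_0\lambda^2+2\|r\|_I^2+4\lambda\|\Delta_S\|_1 .$$
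If $\|\Delta_S\|_1\le D/8$, the last term is at most $\lambda D/2$. Otherwise Condition 3.2(1) bounds it by $\frac c2\|\Delta\|_*^2+Cd_0\lambda^2$. Since $\|r\|_I^2=O_p(d_0/N)$, the result follows. ∎

**Proof of Theorem 3.2.** Let $I$ now be a held-out fold. By (6) and Lemma A.1,
$$\rho(\tilde\vartheta)+R_\theta(\tilde\vartheta)(\theta_0-\tilde\theta)=\xi+r+R_\eta\Delta_\eta+O(\mathcal N(\Delta)^2).$$
Multiply by the bounded vector $\hat H$ and average over $I$. Lemmas A.2 and A.3 give $\|\hat H-H\|_I^2=O_p(\lambda)$. We bound the four terms in turn.

- Given the other folds, $\mathbb E_I[(\hat H-H)\xi]$ is an average of independent centered group sums. It is $O_p(\sqrt{\lambda/N})$.
- By Chebyshev's and the Cauchy–Schwarz inequalities, $\mathbb E_I[\hat Hr]=\bar{\mathbb E}[Hr]+O_p(\sqrt\lambda\|r\|)$.
- By Lemma A.2(1), $\mathbb E_I[\hat HR_\eta]\Delta_\eta=\bar{\mathbb E}[\hat HR_\eta]\Delta_\eta+O_p(\lambda D)$. This is $O_p(d_0\lambda^2)$ by Lemma A.3.
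- The remainder is at most $C\|\Delta\|_{*I}^2=O_p(d_0\lambda^2)$.

Summing over folds,
$$\hat\Psi(\theta_0)=\frac1N\sum_{g,t}\psi_{gt}+O_p\big(d_0\lambda^2+\sqrt{d_0\lambda/N}\big).\tag{7}$$

All variables are bounded, and $\hat H-H$, $R_\theta(\tilde\vartheta)-R_\theta$ and $\rho(\tilde\vartheta)-\xi$ are $o_p(1)$ in $\|\cdot\|_I$. With Lemma A.2(1), this gives $\hat G-G=o_p(1)$. It also gives $N^{-1}\sum|\hat\psi_{gt}-\psi_{gt}|^2=o_p(1)$, and hence $\hat\Omega-\Omega=o_p(1)$.

Finally,
$$\check\theta-\theta_0=-(\hat G'\hat W\hat G)^{-1}\hat G'\hat W\hat\Psi(\theta_0).$$
Since $d_0\lambda\le1$, (7) proves the rate. If $d_0\ell_N=o(\sqrt N)$, then $d_0\lambda\to0$ and the remainder in (7) is $o_p(N^{-1/2})$. The $\psi_{gt}$ are independent, centered and bounded, and the eigenvalues of $P$ are bounded above and away from zero. The Lindeberg–Feller theorem completes the proof. ∎

**Proof of Corollary 3.1.** In Jin's notation take $H=z-\Pi_0x=\epsilon^z+r^z$. The hypotheses give $\mathbb E[\epsilon^z_{jt}\mid x_{jt}]=0$, $\|r^z\|^2+\|r\|^2\le Cd_0/T$ and $\|\Pi_0\|_1\le M$. Conditions 2.1, 2.2 and 3.2(2) follow.

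Condition 3.1(2) holds because $R_\eta u=a'u=-x'u$. Our $G'$ and $\Omega$ differ from Jin's $G$ and $\Omega$ by $o(1)$. This gives Condition 3.1(3) and the equality of the limits.

Suppose $\|g(\vartheta)\|_\infty\to0$ along a subsequence. Then $\bar{\mathbb E}[\epsilon^z\rho(\vartheta)]\to0$, so $\theta\to\theta_0$ by Jin's Condition 3.3(i). Also $(\beta-\beta_0)'\bar{\mathbb E}[x\rho(\vartheta)]\to0$, which now forces $\|x'(\beta-\beta_0)\|\to0$. This proves Condition 3.1(1).

Let $S$ be the support of $\beta_0$. Jin's appendix shows that the sparse eigenvalue condition implies $\|x'u\|_I^2\ge c|u|^2$ on the cone $\|u\|_1\le8\|u_S\|_1$, with probability tending to one. On this cone the sample and population forms differ by at most $Cd_0\lambda|u|^2=o(|u|^2)$. Condition 3.2(1) follows.

The argument used neither the price equation nor the sparsity of $\Pi_0$. ∎

**Proof of Theorem 4.1.** Use the notation of Lemma A.4, and note that $|v_S|\le c_0$. In each setting we construct models indexed by $S$ and $\iota\in\{0,1\}$. The price coefficient $\alpha^{(\iota)}$ will not depend on $S$, and the marginal law of $o$ will depend on neither index.

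*Step 1: Setting (a).* Let $x_k=W_k$. In the logit model, observing shares is equivalent to observing mean utilities. For each product let $o=(z,y)\in\{\pm1\}^2$ and $p=z$, with
$$\mathbb E[z\mid x]=\iota v_S,\qquad\mathbb E[y\mid x,z]=\alpha^{(\iota)}z+v_S,\qquad\alpha^{(\iota)}=-\tfrac12-\iota k_0\delta^2 .$$
The marginal probabilities are $(1-yz/2)/4$ for both values of $\iota$.

Take $x'\beta_0=v_S$, $a=-x$ and $H=z-\iota v_S$. The model is linear, $\mathbb E[xx']=I$ and $\mathbb E[H\mid x]=0$. For small $c_0$, $|G|$, $|H|$ and $|\xi|$ are bounded below. Hence all the conditions hold.

*Step 2: Construction for setting (b).* Let $x_k$ equal $0$ with probability $1/2$ and $\pm1$ with probability $1/4$ each. Put $W_k=2x_k^2-1$, $\gamma_{0k}=2\delta1\{k\in S\}$ and $M_\gamma=2c_0$. The true taste variance is $V=k_0\delta+v_S$.

Let $s_-$ and $s_+$ be the logit shares at mean utilities $-2$ and $1$. Let $Y_\pm(V)$ be their inverses under variance $V$. These functions are smooth, and the heat equation gives $Y_\pm'(0)=s_\pm-1/2$. Numerically, $Y_-'(0)\approx-0.381$ and $Y_+'(0)\approx0.231$.

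Define
$$\bar Y=(\tfrac12+\iota v_S)Y_++(\tfrac12-\iota v_S)Y_-=-\tfrac12+O(c_0),\qquad\alpha^{(\iota)}=4\,\mathbb E\bar Y .$$
Generate $o=(z,s,p)$ given $x$ as follows.

- If $z=-1$, set $p=0$. Choose $s_+$ with probability $-Y_-/(Y_+-Y_-)=2/3+O(c_0)$, and $s_-$ otherwise.
- If $z=1$, choose $(s_+,0)$ with probability $\frac12+\iota v_S$, choose $(s_-,1)$ with probability $\bar Y/\alpha^{(\iota)}$, and choose $(s_-,0)$ otherwise.

Write $Y$ for the inverse at the realized share. Then $\xi=Y-\alpha^{(\iota)}p$ is bounded and satisfies $\mathbb E[\xi\mid x,z]=0$. This is a BLP model with $f_{u0}=0$.

Given $z=1$, the marginal probabilities are $1/2,1/4,1/4$. The case $z=-1$ does not involve $\iota$. Since $(Y_+-Y_-)'\ge1/2$,
$$\alpha^{(1)}-\alpha^{(0)}=4\operatorname{Cov}(v_S,Y_+-Y_-)\ge2k_0\delta^2 .$$

*Step 3: The conditions in setting (b).* Take $a'u=-x'u_\beta+1\{z=-1\}V(u_\gamma)$. By sign symmetry, $x$ is uncorrelated with every function of $o$ and the $x_k^2$. Independence of the coordinates gives
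$$\|u\|_*^2\asymp|u|^2+\Big(\sum_ku_{\gamma k}\Big)^2,\tag{8}$$
as well as the $L^4$ bound. Condition 3.2(1) follows from (8).

At every admissible $\gamma$,
$$\phi_0:=\mathbb E[1\{z=-1\}Y'\mid x]=\tfrac13Y_+'(0)+\tfrac16Y_-'(0)+O(c_0)\ge0.01 .$$
This proves Condition 3.1(2). Since $\mathbb E[ap]=0$, integrating along a segment also gives $\|\eta-\eta_0\|_*^2\le C\|g(\vartheta)\|_\infty$. Together with $\mathbb E[zp]=1/8$, this proves Condition 3.1(1).

Now evaluate $\phi_0$ and $\phi_1=\mathbb E[zY'\mid x]$ at $\gamma_0$. The instrument $H=z-1\{z=-1\}V(\pi)$ is exactly orthogonal if
$$\mathbb E[(\phi_1-\phi_0V(\pi))V(u)]=0\quad\text{for all }u .$$
This system has a unique solution, and it satisfies $\|V(\pi)\|\le C$. By symmetry, $V(\pi)=t_1A_1+t_2A_2$, where $A_1$ and $A_2$ are the averages of $2x_k^2$ over $S$ and over its complement. Taking means gives $|t_1+t_2|\le C$.

Choosing $V(u)=A_1-A_2$ gives
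$$t_1\mathbb E[\phi_0(A_1-A_2)^2]=\operatorname{Cov}\big(\phi_1-(t_1+t_2)\phi_0A_2,\ A_1-A_2\big).$$
The first argument of the covariance is a Lipschitz function of the independent pair $(A_1,A_2)$. The right side is therefore at most $C\operatorname{Var}(A_1-A_2)$ in absolute value. Hence $|t_1|\le C$ and $\|\pi\|_1\le C$. Finally, $G=-1/8$ and $\Omega\ge\mathbb E[1\{z=1\}\xi^2]\ge c$.

*Step 4: Conclusion.* By Lemma A.4, the two mixtures are $o(1)$ apart in total variation. Their price coefficients differ by at least $cd_0\lambda^2$. Any estimator thus errs by half this gap, with probability at least $1/2-o(1)$, under some component.

For the term $N^{-1/2}$, fix $S$ and $\iota=0$, and perturb $\alpha^{(0)}$ by $c'N^{-1/2}$ in the construction. The Kullback–Leibler divergence of the samples is at most $Cc'^2$, so Pinsker's inequality gives the bound for small $c'$.

If $d_0\ell_N\ne o(\sqrt N)$, the gap is at least $cN^{-1/2}$ along a subsequence. Consider the event $\{\hat\alpha\le\min_\iota\alpha^{(\iota)}\}$. Uniform normality would give it limiting probability $1/2$ under one mixture, and probability at most $1/2-c$ under the other. This contradicts Lemma A.4. ∎

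**Proof of Theorem 4.2.** In both cases $m\to\infty$, so Lemma A.1(3) gives $|\bar{\mathbb E}[zR_\eta u]|=o(1)\|u\|_*$. The proof of Theorem 3.1 uses orthogonality only in this form. It therefore applies with $e=r=0$, $S=\emptyset$ and $d_0=1/\lambda$, and yields $\|\Delta\|_*^2=O_p(\lambda)$.

On a held-out fold $I$, the moment at $\alpha_0$ is $\mathbb E_I[z\xi]+\mathbb E_I[z\Upsilon]$, where
$$\Upsilon=\int_0^1R_\eta(\alpha_0,\eta_0+t\Delta_\eta)\Delta_\eta\,dt .$$
We condition on the other folds and show that $\mathbb E_I[z\Upsilon]=o_p(N^{-1/2})$.

*Variance.* The Efron–Stein inequality bounds the variance of $J^{-1}\sum_jz_{jt}\Upsilon_{jt}$ by the sum, over groups, of the mean squared change when one group is redrawn. The group's own products contribute at most $C\|\Upsilon\|^2/m$ to this sum. By Lemma A.1(2), the other products contribute at most $m\cdot C\|\Delta\|_*^2/m^2$. Markets are independent, so $\mathbb E_I[z\Upsilon]$ has variance at most $C\|\Delta\|_*^2/N=o_p(1/N)$.

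*Mean in case (a).* Lemma A.1(3) gives $|\bar{\mathbb E}[z\Upsilon]|=O_p(\sqrt\lambda/m)$. This is $o_p(N^{-1/2})$ when $T\ell_N=o(m^3)$.

*Mean in case (b).* Since $e=0$, the constraint, (6) and Lemma A.2 give $\|\bar{\mathbb E}[\tilde zR]\Delta\|_\infty=O_p(\lambda)$. Moreover,
$$\bar{\mathbb E}[(z-\Pi_1a)R]\Delta=(G+o(1))\Delta_\alpha .$$
Hence $\Delta_\alpha=O_p(\lambda)$, and so $\|\bar{\mathbb E}[aR_\eta]\Delta_\eta\|_\infty=O_p(\lambda)$. The second bound in Lemma A.1(3) now gives
$$|\bar{\mathbb E}[z\Upsilon]|\le|\Pi_1\bar{\mathbb E}[aR_\eta]\Delta_\eta|+\frac Cm\|\Delta\|_*^2=O_p\big(\lambda(\|\Pi_1\|_1+1/m)\big)=o_p(N^{-1/2}).$$

The rest follows as in the proof of Theorem 3.2, with $\hat H=H=z$. ∎

**Proof of Proposition 4.1.** Independence gives (8), the upper bounds in Condition 3.1(2), and Condition 3.2(1). Absorb $\sigma pp'$ into $V$, so that Theorem 2.1 applies with constants free of $\bar v\le1$. Write $Q_j[U]$ for the derivative of $y_j$ along $\dot V=U$, and put $\varepsilon=\bar v+J^{-1/2}$.

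*Step 1: Identification.* At $V=0$ we have $\chi=0$, and differentiating the share equations gives
$$Q_j[U]=\sum_ks_kU_{jk}-\tfrac12U_{jj}.$$
By Theorem 2.1, this formula holds throughout $\Theta$ up to $O(\bar v)[U]_1$. The theorem also gives $s_k=(1+O(\bar v))e^{y_k}/\sum_{l\ge0}e^{y_l}$ at the true mean utilities. The denominator has relative fluctuation $O(J^{-1/2})$ in $L^4$, and the other products are i.i.d. given product $j$.

Consequently $R_j(\vartheta)u$ is within $C\varepsilon\|u\|_*$ in $L^2$ of
$$\bar R_ju=-u_\alpha p_j+u_\sigma(p_j\bar p-\tfrac12p_j^2)-x_j'u_\beta+x_j'\operatorname{diag}(u_\gamma)\bar x-\tfrac12V_{jj}(u_\gamma),$$
where $\bar p$ and $\bar x$ are deterministic with bounded entries. By symmetry,
$$\mathbb E[a'u\,\bar R_\eta u]=\tfrac K2\mathbb EV_{jj}(u_\gamma)^2+\mathbb E[x_1^2]\big(|u_\beta|^2-u_\beta'\operatorname{diag}(\bar x)u_\gamma\big).$$
This is at least $c\|u\|_*^2$ for large $K$. Also $\mathbb E[z\bar R_\eta]=0$, and $\mathbb E[z\bar R_\theta]$ has full column rank, uniformly. Indeed, the first instrument is correlated with $p$, while the second is correlated with $p^2$ and not with $p$.

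Now take $\varepsilon$ small. Condition 3.1(2) follows. Testing $g(\vartheta)$ with $z$ and with $a'(\eta-\eta_0)$ gives $\|\vartheta-\vartheta_0\|_*^2\le C\|g(\vartheta)\|_\infty$, which proves Condition 3.1(1).

The equations $\bar{\mathbb E}[HR_\eta]=0$ have a unique solution $\Pi_0$. Each row $\pi$ satisfies
$$c\|\pi\|_*^2\le\bar{\mathbb E}[z^{(i)}R_\eta\pi]\le C\varepsilon\|\pi\|_* .$$
Thus $\|H-z\|\le C\varepsilon$, and the rank conditions hold for both $H$ and $z$. If $b\equiv0$, Lemma A.1(3) improves the bound to $\|\pi\|_*\le C/J$.

*Step 2: The $\ell_1$ bound.* The equations for $\beta$ force $\pi_\beta=0$. The instrument is therefore $h_j=z_j^{(i)}+K\sum_l\pi_lx_{jl}^2$.

Let $\varpi_l=|\beta_{0l}|+|\beta_{pl}|+\gamma_{0l}$, so that $\sum_l\varpi_l\le C$. Let $Q_j^l$ be the true $Q_j$ in the market where characteristic $l$ is set to zero. It is independent of that characteristic.

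Deleting the characteristic changes each entry of $y$ and $V$ by $O(\varpi_l)$. Along the connecting segment, the expectation of any fixed product of choice probabilities has logarithmic derivative $O(\varpi_l)$. Hence $|\dot s_k|\le C\varpi_ls_k$, and Theorem 2.1 gives
$$|(Q_j-Q_j^l)[U]|\le C\varpi_l\|U\|_\infty .$$

Let $U_l$ be the matrix $(x_{jl}x_{kl})_{j,k}$ minus its mean $\mathbb E[x_1^2]I$. Let $E_{jj}$ be the matrix whose only nonzero entry is a one at $(j,j)$. Independence gives
$$\mathbb E\big[h_jQ_j^l[U_l]\big]=K\pi_l\operatorname{Var}(x_1^2)\,\mathbb EQ_j^l[E_{jj}].$$
The last expectation is within $C\varpi_l$ of $\mathbb EQ_j[E_{jj}]$, which is at most $-1/4$.

Put $t_l=\mathbb E[z_j^{(i)}(Q_j-Q_j^l)[U_l]]$. The orthogonality equation for $\gamma_l$ now reads
$$\pi_l=\bar\pi+O(|t_l|+\varpi_l\|\pi\|_*),$$
where $\bar\pi$ does not depend on $l$. By (8), $|\sum_l\pi_l|\le C\|\pi\|_*$. Summing over $l$ bounds $d_x|\bar\pi|$, and therefore
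$$\|\pi\|_1\le C\|\pi\|_*+C\sum_l|t_l|\le C.\tag{9}$$

*Step 3: A common price coefficient.* Let $b\equiv0$. Redrawing $(\epsilon_j^c,\xi_j,\epsilon_j^p)$ changes only $y_j$, and by $O(1)$. Let $\partial_1$ denote differentiation along the deletion of characteristic $l$, and $\partial_2$ along this change. With $\kappa$ as in the proof of Lemma A.1(1), the bound (4) and the logarithmic derivative bound give
$$|\partial_1s|\le C\varpi_l\kappa,\qquad|\partial_2s|\le C\kappa/J,\qquad|\partial_1\partial_2s|\le C\varpi_l\kappa/J .$$
By Theorem 2.1 with $n=2$ and $n=3$, redrawing changes $(Q_j-Q_j^l)[U_l]$ by at most $C\varpi_l/J$. The redrawn version is independent of the centered variable $z_j$, so $|t_l|\le C\varpi_l/J$.

By (9), $\|\pi\|_1\le C/J$. Theorem 4.2(b) applies with these rows as $\Pi_1$. ∎
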